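\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\ball}{\mathbb{B}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}
\title{Sharp Convergence Rates for Control-Barrier-Function Approximations of Projected Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller given by a \emph{Projected Dynamical System} (PDS) is discontinuous, but it can be replaced by a continuous one built from \emph{Control Barrier Functions} (CBFs) with gain $\alpha$. For a single constraint, the closed-loop trajectories are known to converge as $\alpha\to\infty$. We determine the rate. Consider locally Lipschitz vector fields and metrics, and finitely many $C^{1,1}$ constraints that satisfy the Mangasarian--Fromovitz condition in the controller state. We prove that the error on bounded time intervals is $O(1/\alpha)$ if the constraints are fixed or move with time. The same holds for constraints that involve the plant state, if the active gradients in the controller state are linearly independent. If no corner of the constraint set is obtuse, which is automatic for a single constraint, the approximation is of \emph{second order}: the plant state converges uniformly, and the controller state in $L^1$, at the rate $O(1/\alpha^2)$. Under linear independence, this geometric condition is also necessary for second order to hold for all vector fields. Finally, on a trajectory with a velocity jump, no uniformly bounded family of vector fields with Lipschitz constants $O(\alpha)$ approximates the controller state to better orders.
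\end{abstract}

\section{Introduction}
\emph{Projected Dynamical Systems} (PDSs) keep their state in a set $\Sset$ by correcting a nominal vector field as little as possible, and only on the boundary of $\Sset$ \cite{nagurney,hbd}. In feedback optimization \cite{awa}, saturated control \cite{lorenzetti} and projection-based control \cite{heemels}, a controller with such dynamics is connected to a plant. The correction switches on abruptly, so the closed loop is discontinuous.

\emph{Control Barrier Functions} (CBFs) \cite{ames} enforce a constraint $h\geq0$ through the inequality $\dot h\geq-\alpha h$. The smallest correction that achieves this solves a Quadratic Program (QP), and it switches on gradually. Delimpaltadakis, Cort\'es and Heemels \cite[Thm. IV.1]{dch} proved that trajectories of the resulting \emph{CBF-based dynamics} converge uniformly to those of the PDS as $\alpha\to\infty$. Their theorem concerns one constraint on the controller state and a constant metric, and it gives no rate.

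A rate matters because the dynamics become stiffer as $\alpha$ grows, so one wants the smallest gain that meets a given tolerance. In this article we find the rate, for a larger class of systems. It turns out that the plant is often approximated a full order better than the controller, and that the angles at the corners of $\Sset$ decide when this happens.

\subsection*{Contributions}
We allow locally Lipschitz vector fields, a locally Lipschitz state-dependent metric, and finitely many $C^{1,1}$ constraints satisfying the Mangasarian--Fromovitz constraint qualification (MFCQ). MFCQ and the stronger linear independence qualification (LICQ) always refer to gradients in the controller state. On bounded time intervals we prove the following.
\begin{enumerate}
\item The uniform error is $O(1/\alpha)$ if the constraints depend only on the controller state and on exogenous signals, or if LICQ holds (Thm. \ref{thm:first}). The second case treats \emph{extended} PDSs, which \cite{dch} left for future work. If neither condition holds, the conclusion can fail.
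\item If no corner is obtuse, the uniform error of the plant state and the $L^1$ error of the controller state are $O(1/\alpha^2)$, and the $L^1$ error of the velocity is $O(1/\alpha)$ (Thm. \ref{thm:second}). We assume nothing about the number or the transversality of boundary contacts. This covers the whole locally Lipschitz setting of \cite{dch}.
\item Under LICQ, one obtuse corner destroys second order for a suitable vector field (Thm. \ref{thm:obtuse}). On trajectories with a velocity jump, the orders above for the controller state and its velocity are optimal among all uniformly bounded vector fields with Lipschitz constant $O(\alpha)$ (Prop. \ref{prop:lower}).
\end{enumerate}
The uniform bounds hold for all $t\geq0$ for solutions that remain in a compact invariant set on which the PDS is incrementally exponentially stable (Cor. \ref{cor:infinite}).

\subsection*{Related work}
The closest work is \cite{dch}, which builds on \cite{dh}. It bounds the perturbation of the vector field and obtains convergence of trajectories by compactness, in the manner of the anti-windup approximations of \cite{awa}. For gradient flows with several constraints under MFCQ, Allibhoy and Cort\'es \cite[Prop. 4.4]{allibhoy} prove pointwise convergence of the vector fields. For fixed constraints and the Euclidean metric, an Euler step of length $1/\alpha$ for the CBF-based dynamics gives the scheme for which Bernicot and Venel \cite{bernicot} prove order $1/2$. We study the flow and not that scheme. We know of no earlier first- or second-order bound for the flow.

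Existence of solutions of extended PDSs is studied in \cite{heemels}. Their complementarity form and their relation to sweeping processes are given in \cite{pozharskiy}. The sector constraints of \cite{heemels} violate MFCQ at the apex and are not covered here.

Several of our tools have precedents. Comparing trajectories in a variable metric is how uniqueness is proved in \cite{hbd}, and the idea of viewing a partial projection as an oblique one appears in \cite{sharif}. The optimal value of the QP is used for stability analysis in \cite{allibhoy}. Passing from order $1/2$ to order $1$ by absorbing a defect into the derivative of an energy is known for implicit discretizations of gradient flows \cite{rulla,nsv}. The rescaling and the maximum-norm contraction in the proof of Thm. \ref{thm:second} are modeled on the treatment of reflection in an orthant by Harrison and Reiman \cite{harrison}.

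\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, with closed unit ball $\ball$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the sum and maximum norms of a vector. We write $\mathbb{S}^n_+$ for the symmetric positive-definite $n\times n$ matrices, and $\|v\|_P^2=v^\top Pv$. Vector inequalities are componentwise, and $0\leq u\perp v\geq0$ means $u,v\geq0$ and $u^\top v=0$. Index sets used as subscripts select subvectors and submatrices. A function is $C^{1,1}$ if it has a locally Lipschitz gradient. Solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere (a.e.).

\subsection{Two classical results}
Let $T_X(p)$ be the tangent cone to a set $X$ at $p$ \cite[Def. 6.1]{rw}.
\begin{theorem}[Nagumo, see {\cite[Ch. 4]{aubin}}]\label{thm:nagumo}
Let $X\subseteq\real^d$ be locally compact, and let $Y:X\to\real^d$ be continuous with $Y(p)\in T_X(p)$ for all $p\in X$. Then a local solution of $\dot p=Y(p)$ with values in $X$ starts from every point of $X$.
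\end{theorem}
\begin{theorem}[Stieltjes, see {\cite[Ch. 6]{berman}}]\label{thm:stieltjes}
If a matrix in $\mathbb{S}^n_+$ has nonpositive off-diagonal entries, then all entries of its inverse are nonnegative.
\end{theorem}

\section{Background on PDSs and CBFs with Several Constraints}
Write $p=(z,x)\in\real^m\times\real^n$, where $z$ is the plant state and $x$ the controller state; $m=0$ is allowed. The nominal vector field is $F=(g,f)$, the metric is $P:\real^{m+n}\to\mathbb{S}^n_+$, and
\begin{equation*}
\Sset=\{p\mid h_i(p)\geq0,\ i=1,\dots,q\},\qquad I(p)=\{i\mid h_i(p)=0\}.
\end{equation*}
The set $\Sset$ need not be convex or bounded.
\begin{assumption}\label{as:set}
Each $h_i$ is $C^{1,1}$, $P$ is locally Lipschitz, and MFCQ holds: for each $p\in\Sset$ there is $d\in\real^n$ with $\nabla_xh_i(p)^\top d>0$ for all $i\in I(p)$.
\end{assumption}
\begin{assumption}\label{as:lip}
The maps $f$ and $g$ are locally Lipschitz.
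\end{assumption}
We say that LICQ holds if the vectors $\nabla_xh_i(p)$, $i\in I(p)$, are linearly independent for each $p\in\Sset$.
\begin{assumption}\label{as:coupling}
At least one of the following holds:
\begin{itemize}
\item[(a)] $z=(w,z')$, where the $w$-component of $g$ depends only on $w$, and $h$ does not depend on $z'$. Either block may be absent.
\item[(b)] LICQ holds.
\end{itemize}
\end{assumption}
Case (a) includes constraints $h_i(x)\geq0$ and, with $\dot w=1$, moving constraints $h_i(t,x)\geq0$. In \cite{dch}, $q=1$, $h$ depends only on $x$, $\nabla h\neq0$ where $h=0$, and $P$ is constant. There, Assumption \ref{as:set} and both cases of Assumption \ref{as:coupling} hold. We use throughout the notation
\begin{equation*}
\nu_i=\begin{bmatrix}0\\P^{-1}\nabla_xh_i\end{bmatrix},\quad N=[\nu_1\ \cdots\ \nu_q],\quad b_i=\nabla h_i^\top F,\quad G_{ij}=\nabla h_i^\top\nu_j=\nabla_xh_i^\top P^{-1}\nabla_xh_j .
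\end{equation*}

\subsection{Projected Dynamical Systems}
Under MFCQ, $T_\Sset(p)=\{v\mid\nabla h_i(p)^\top v\geq0,\ i\in I(p)\}$. The PDS for $\phi=(\zeta,\xi)$ is
\begin{equation}\label{eq:pds}
\dot\zeta=g(\phi),\qquad\dot\xi=\argmin_\mu\Big\{\|\mu-f(\phi)\|^2_{P(\phi)}\ \Big|\ (g(\phi),\mu)\in T_\Sset(\phi)\Big\},\qquad\phi\in\Sset.
\end{equation}
Only the controller velocity is corrected. When $h$ depends on $z$, this is an extended PDS \cite{heemels}. By the Karush--Kuhn--Tucker (KKT) conditions, the right-hand side of \eqref{eq:pds} at $p$ is $F+N\ell$, where $\ell\in\real^q$ is any solution of
\begin{equation}\label{eq:kktpds}
\ell_i=0\quad(i\notin I(p)),\qquad0\leq\ell_i\perp(b+G\ell)_i\geq0\quad(i\in I(p)).
\end{equation}

\subsection{CBF-based dynamics}
Given $\alpha>0$, the CBF-based dynamics for $\psi=(\zeta_\alpha,\xi_\alpha)$ are
\begin{equation}\label{eq:cbf}
\dot\zeta_\alpha=g(\psi),\qquad\dot\xi_\alpha=\argmin_\mu\Big\{\|\mu-f(\psi)\|^2_{P(\psi)}\ \Big|\ \nabla h_i(\psi)^\top(g(\psi),\mu)+\alpha h_i(\psi)\geq0\ \ \forall i\Big\}.
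\end{equation}
The right-hand side is $F_\alpha=F+N\lambda$, where $\lambda\in\real^q$ is any solution of
\begin{equation}\label{eq:kktcbf}
0\leq\lambda\perp b+G\lambda+\alpha h\geq0.
\end{equation}
Along solutions, $\dot h=b+G\lambda\geq-\alpha h$, so those that start in $\Sset$ remain there. Let Assumptions \ref{as:set} and \ref{as:lip} hold. On a compact subset of $\Sset$ and for large $\alpha$, Lemma \ref{lem:mult} shows that both QPs are feasible and that $F_\alpha$ is continuous and bounded uniformly in $\alpha$. Under LICQ, $F_\alpha$ also has Lipschitz constant $O(\alpha)$. Under MFCQ alone we do not claim that \eqref{eq:cbf} has unique solutions; our bounds hold for all of them.

\section{The Accuracy of CBF-based Dynamics}
We first prove a first-order bound, then a second-order bound, and then show that neither can be improved. All proofs are in Section \ref{sec:proofs}.

\subsection{First-order convergence}
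Subsequential convergence needs only continuity of the vector field. The next result extends item 1 of \cite[Thm. IV.1]{dch} to our setting.
\begin{proposition}\label{prop:qual}
Let Assumption \ref{as:set} hold, let $F$ be continuous, and let $\Kset\subseteq\Sset$ be compact. If $\psi_k:[0,T]\to\Kset$ solve \eqref{eq:cbf} with gains $\alpha_k\to\infty$, then a subsequence converges uniformly on $[0,T]$ to a solution of \eqref{eq:pds}.
\end{proposition}
The PDS satisfies $\ell^\top h=0$, so $\lambda^\top h$ measures the defect of \eqref{eq:cbf}. Pointwise, this defect can be as large as a multiple of $1/\alpha$, which would only yield the rate $\alpha^{-1/2}$. Its integral is a full order smaller.
\begin{proposition}\label{prop:defect}
Let Assumptions \ref{as:set} and \ref{as:lip} hold, and let $\Kset\subseteq\Sset$ be compact. There are $C,\alpha_0>0$ such that, for all $\alpha\geq\alpha_0$ and $T>0$, every solution $\psi:[0,T]\to\Kset$ of \eqref{eq:cbf}, with any measurable choice of multipliers, satisfies
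\begin{equation*}
\int_0^T\lambda(t)^\top h(\psi(t))\,dt\leq\frac{C(1+T)}{\alpha^2}.
\end{equation*}
\end{proposition}
\begin{theorem}\label{thm:first}
Let Assumptions \ref{as:set}--\ref{as:coupling} hold, and let $\Kset\subseteq\Sset$ be compact. There is $C>0$, depending only on $F,h,P$ and $\Kset$, with the following property. Let $\phi:[0,T]\to\Kset$ solve \eqref{eq:pds}, and let $\alpha>C\exp(CT)$. Then \eqref{eq:cbf} has a solution starting at $\phi(0)$, every maximal such solution $\psi$ is defined on $[0,T]$, and
\begin{equation}\label{eq:first}
\|\psi(t)-\phi(t)\|\leq\frac{C\exp(Ct)}{\alpha}\qquad\text{for all }t\in[0,T].
\end{equation}
In particular, solutions of \eqref{eq:pds} are determined by their initial values.
\end{theorem}

\subsection{Second-order convergence}
The number $G_{ij}$ is the $P$-inner product of the inward normals, in the controller space, of faces $i$ and $j$. It is positive exactly when the faces meet at an interior angle greater than $\pi/2$.
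\begin{definition}
The set $\Sset$ is \emph{non-obtuse} for the metric $P$ if $G_{ij}(p)\leq0$ for all $p\in\Sset$ and all distinct $i,j\in I(p)$.
\end{definition}
This holds for every metric when $q=1$. It also holds for boxes with diagonal $P$, and for the simplex $\{x\geq0,\ \sum_ix_i\leq1\}$ with the Euclidean metric.
\begin{theorem}\label{thm:second}
Let Assumptions \ref{as:set} and \ref{as:lip} hold, and let $\Sset$ be non-obtuse. Then LICQ holds. For each compact $\Kset\subseteq\Sset$ and $T>0$ there are $C,\alpha_*>0$ with the following property. If $\phi=(\zeta,\xi):[0,T]\to\Kset$ solves \eqref{eq:pds} and $\alpha\geq\alpha_*$, then the solution $\psi=(\zeta_\alpha,\xi_\alpha)$ of \eqref{eq:cbf} with $\psi(0)=\phi(0)$ satisfies
\begin{equation}\label{eq:second}
\max_{[0,T]}\|\zeta_\alpha-\zeta\|+\int_0^T\|\xi_\alpha-\xi\|\,dt\leq\frac{C}{\alpha^2},\qquad\int_0^T\|\dot\psi-\dot\phi\|\,dt\leq\frac C\alpha.
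\end{equation}
\end{theorem}
\begin{remark}
Under the hypotheses of item 2 of \cite[Thm. IV.1]{dch}, Prop. \ref{prop:qual} supplies $\phi$, and both theorems apply. Thus \eqref{eq:first} and \eqref{eq:second} hold there with no additional assumption. In particular, a gain of order $\varepsilon^{-1/2}$ reproduces the plant trajectory to accuracy $\varepsilon$.
\end{remark}
A stability property of the PDS removes the dependence on $T$.
\begin{corollary}\label{cor:infinite}
Let Assumptions \ref{as:set}--\ref{as:coupling} hold, and let $\Kset\subseteq\Sset$ be compact. Suppose that a solution $[0,\infty)\to\Kset$ of \eqref{eq:pds} starts from each point of $\Kset$, and that for some $\kappa,\beta>0$ any two of them satisfy $\|\phi(t)-\tilde\phi(t)\|\leq\kappa\exp(-\beta t)\|\phi(0)-\tilde\phi(0)\|$. Then there are $C,\alpha_*>0$ such that, for $\alpha\geq\alpha_*$, any solutions $\phi,\psi:[0,\infty)\to\Kset$ of \eqref{eq:pds} and \eqref{eq:cbf} with $\phi(0)=\psi(0)$ satisfy $\sup_{t\geq0}\|\psi-\phi\|\leq C/\alpha$. If $\Sset$ is non-obtuse, then also $\sup_{t\geq0}\|\zeta_\alpha-\zeta\|\leq C/\alpha^2$.
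\end{corollary}

\subsection{Sharpness}
At an obtuse corner, reaching one face can release the trajectory from another. The CBF-based dynamics make this release early, and the resulting error persists.
\begin{theorem}\label{thm:obtuse}
Let Assumption \ref{as:set} and LICQ hold, and suppose that $\Sset$ is not non-obtuse. Take $g=0$. There are a Lipschitz $f$, a common initial condition for \eqref{eq:pds} and \eqref{eq:cbf}, numbers $T,c>0$ and a unit vector $u$ such that, for all large $\alpha$,
\begin{equation*}
u^\top\big(\xi_\alpha(t)-\xi(t)\big)\geq c/\alpha\qquad\text{for all }t\in[T/2,T].
\end{equation*}
Hence, under Assumption \ref{as:set} and LICQ, the bounds \eqref{eq:second} hold for all locally Lipschitz $F$ if and only if $\Sset$ is non-obtuse.
\end{theorem}
If we append plant states that integrate $\xi$, their error in this example is also only of first order.
\begin{remark}
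If the metric is a design choice, obtuse corners can be removed under LICQ. Near $p_0\in\Sset$, complete the rows $\nabla_xh_i(p)^\top$, $i\in I(p_0)$, by constant rows to an invertible matrix $H(p)$. The metric $H^\top H$ gives $G_{ij}=0$ for distinct $i,j\in I(p_0)$. This condition is linear in $P^{-1}$, so the local inverses, together with the identity outside $\Sset$, can be glued by a smooth partition of unity. Note that changing $P$ also changes the PDS.
\end{remark}
The last result shows that the orders in \eqref{eq:first} and \eqref{eq:second} are the best possible for a given Lipschitz constant.
\begin{proposition}\label{prop:lower}
Let $\xi:[0,T]\to\real^n$ be Lipschitz, with distinct one-sided derivatives at some $t_*\in(0,T)$, and let $L>0$. There is $c>0$ such that, for all large $\alpha$, every $C^1$ curve $y$ whose derivative is bounded by $L$ and $L\alpha$-Lipschitz satisfies
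\begin{equation*}
\max_{[0,T]}\|y-\xi\|\geq\frac c\alpha,\qquad\max_{t\in[0,T]}\Big\|\int_0^t(y-\xi)\,ds\Big\|\geq\frac c{\alpha^2},\qquad\int_0^T\|\dot y-\dot\xi\|\,dt\geq\frac c\alpha.
\end{equation*}
\end{proposition}
This applies to the controller state of any uniformly bounded family of vector fields with Lipschitz constants $O(\alpha)$, and so to $y=\xi_\alpha$ under Assumptions \ref{as:set}, \ref{as:lip} and LICQ. The middle quantity is the error of a plant that integrates $\xi$, and it is at most the $L^1$ error of the controller state.

\section{Examples}
\subsection{A saturated integrator}
Let $m=n=1$, $g=x$, $f=-1$, $h=x$, $\phi(0)=(0,1)$ and $\alpha\geq1$. Then $\xi(t)=\max(1-t,0)$. The state $\xi_\alpha$ agrees with $\xi$ up to $t_\alpha=1-1/\alpha$, and equals $\alpha^{-1}\exp(-\alpha(t-t_\alpha))$ afterwards. Therefore
\begin{equation*}
\max_{t\geq0}|\xi_\alpha-\xi|=\frac{\exp(-1)}{\alpha},\qquad\zeta_\alpha(t)-\zeta(t)=\frac{\frac12-\exp(-\alpha(t-t_\alpha))}{\alpha^2}\quad(t\geq1).
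\end{equation*}
The controller error is a pulse whose height and width are both of order $1/\alpha$, and the plant sees only its area.

\subsection{Assumption \ref{as:coupling} cannot be dropped}
Let $m=n=2$, $g=(1,3x_1)$, $f=(0,-1)$ and $h_{1,2}=x_2\pm(z_1x_1-z_2)$, with the Euclidean metric. Assumptions \ref{as:set} and \ref{as:lip} hold, with $d=(0,1)$. For $|c|\leq\frac12$, set
\begin{equation*}
\zeta(t)=(t,ct^3),\qquad\xi(t)=(ct^2,0),\qquad\ell=(\tfrac12+c,\tfrac12-c).
\end{equation*}
Then $\dot\zeta=g$, $\dot\xi=f+\ell_1(t,1)+\ell_2(-t,1)$, and $h_1=h_2=0$ along the curve, so \eqref{eq:kktpds} holds. Thus \eqref{eq:pds} has a continuum of solutions starting at the origin, and the conclusion of Thm. \ref{thm:first} fails.

\section{Conclusion}
Under Assumptions \ref{as:set}--\ref{as:coupling}, CBF-based dynamics approximate PDSs to first order on bounded time intervals. On non-obtuse sets, which include all sets given by one regular constraint, they reproduce the plant trajectory to second order. Both orders are sharp, and under LICQ the angle condition cannot be weakened. Constraint sets that violate MFCQ, such as sectors, remain to be treated.

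\section{Technical Results and Proofs}\label{sec:proofs}
Below, $C$ and the constants in $O(\cdot)$ may change from line to line. They depend on $F,h,P,\Kset$, and in Section \ref{sec:proofsecond} also on $T$. They never depend on $\alpha$ or on the particular solutions.

\subsection{Proofs of Props. \ref{prop:qual} and \ref{prop:defect} and Thm. \ref{thm:first}}
Put $I_\delta(p)=\{i\mid h_i(p)\leq\delta\}$ and
\begin{equation*}
\mathcal D(p,y)=-y^\top\big(b(p)+\alpha h(p)\big)-\tfrac12y^\top G(p)y.
\end{equation*}
The solutions of \eqref{eq:kktcbf} are the maximizers of the concave function $\mathcal D(p,\cdot)$ over $y\geq0$.
\begin{lemma}\label{lem:mult}
Let Assumption \ref{as:set} hold, let $F$ be continuous, and let $\Kset\subseteq\Sset$ be compact. There are $\delta,C>0$ and $\alpha_0\geq1$ such that, for $p\in\Kset$ and $\alpha\geq\alpha_0$:
\begin{enumerate}
\item $y^\top G(p)y\geq\delta\|y\|_1^2$ for all $y\geq0$ supported in $I_\delta(p)$. Under LICQ the restriction $y\geq0$ is not needed.
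\item Problems \eqref{eq:kktpds} and \eqref{eq:kktcbf} are solvable. All their solutions are supported in $I_\delta(p)$ and bounded by $C$. If $\lambda_i>0$, then $h_i(p)\leq C/\alpha$.
\item $F_\alpha$ is continuous on $\Kset$. Under LICQ and Assumption \ref{as:lip}, the multipliers are unique, and $\lambda$ and $F_\alpha$ are $C\alpha$-Lipschitz on $\Kset$.
\end{enumerate}
\end{lemma}
\begin{proof}
If item 1 failed for a sequence $\delta\to0$, compactness would give $p\in\Kset$ and $y$ supported in $I(p)$ with $\|y\|_1=1$ and $\sum_iy_i\nabla_xh_i(p)=0$. This contradicts MFCQ if $y\geq0$, and it contradicts LICQ for any $y$.

Let $B>0$ bound all $|b_i|$ and $|G_{ij}|$ on $\Kset$. By item 1, $\mathcal D(p,\cdot)$ attains its maximum over the nonnegative vectors supported in $I_\delta(p)$. A maximizer $\lambda$ satisfies the rows of \eqref{eq:kktcbf} in $I_\delta(p)$. Hence
\begin{equation}\label{eq:multbound}
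\delta\|\lambda\|_1^2\leq\lambda^\top G\lambda=-\lambda^\top(b+\alpha h)\leq B\|\lambda\|_1.
\end{equation}
So $\|\lambda\|_1\leq B/\delta$ and $\|b+G\lambda\|_\infty\leq B':=B+B^2/\delta$. For $\alpha>B'/\delta$ the remaining rows of $b+G\lambda+\alpha h$ are strictly positive, and $\lambda$ solves \eqref{eq:kktcbf}. The QP has a unique minimizer, so $N\lambda$, and with it $G\lambda$, is the same for all solutions of \eqref{eq:kktcbf}. They are therefore all supported in $I_\delta(p)$ and all satisfy \eqref{eq:multbound}. If $\lambda_i>0$, then $\alpha h_i=-(b+G\lambda)_i\leq B'$. Maximizing over the nonnegative vectors supported in $I(p)$ treats \eqref{eq:kktpds} in the same way.

If $p_k\to p$ in $\Kset$, multipliers at $p_k$ are bounded and their limit points solve \eqref{eq:kktcbf} at $p$. So $F_\alpha$ is continuous. Under LICQ, item 1 gives uniqueness of the multipliers. Enlarge $\alpha_0$ so that $\lambda(p)$ is supported in $I_{\delta/2}(p)$. If $p'$ is close enough to $p$, independently of $\alpha$, then $y=\lambda(p)-\lambda(p')$ is supported in $I_\delta(p)$. With $s=b+G\lambda+\alpha h$, complementarity gives $y^\top(s(p)-s(p'))\leq0$. Under Assumption \ref{as:lip}, it follows that
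\begin{equation*}
\delta\|y\|_1^2\leq y^\top G(p)y\leq C\alpha\|p-p'\|\,\|y\|_1 .
\end{equation*}
For points that are not close, the Lipschitz bound follows from boundedness.
\end{proof}
In particular, solutions of \eqref{eq:pds} and \eqref{eq:cbf} in $\Kset$ have speeds bounded uniformly in $\alpha$. Multipliers can be chosen measurably along them, by \cite[Cor. 14.6]{rw}: a measurable map with nonempty closed values has a measurable selection.

\begin{proof}[Proof of Prop. \ref{prop:qual}]
Along a subsequence, $\psi_k\to\phi$ uniformly, and the multipliers $\lambda^k$ converge weakly in $L^2$ to some $\ell\geq0$. Passing to the limit in the integrated equation gives $\dot\phi=F(\phi)+N(\phi)\ell$. Since $0\leq\lambda^k_ih_i(\psi_k)\leq C/\alpha_k$, we have $\ell_ih_i(\phi)=0$ a.e. At almost every time with $h_i(\phi)=0$, we have $(b+G\ell)_i=\frac d{dt}h_i(\phi)=0$. Thus \eqref{eq:kktpds} holds a.e.
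\end{proof}

\begin{proof}[Proof of Prop. \ref{prop:defect}]
Let $V(t)=\max_{y\geq0}\mathcal D(\psi(t),y)=\frac12\lambda^\top G\lambda$. By Lemma \ref{lem:mult}, $0\leq V\leq C$, and the maximum can be taken over a fixed bounded set. Hence $V$ is Lipschitz for each $\alpha$. Along $\psi$, the functions $b$ and $G$ are Lipschitz in time, uniformly in $\alpha$.

Fix $t\in(0,T)$ at which $V,b,G$ are differentiable, and put $\lambda=\lambda(t)$. The function $s\mapsto V(s)-\mathcal D(\psi(s),\lambda)$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. By \eqref{eq:kktcbf}, $\lambda^\top\dot h=-\alpha\lambda^\top h$. Therefore
\begin{equation*}
\dot V=-\lambda^\top\dot b-\alpha\lambda^\top\dot h-\tfrac12\lambda^\top\dot G\lambda=\alpha^2\lambda^\top h+O(1).
\end{equation*}
Integrating over $[0,T]$ proves the claim.
\end{proof}

\begin{proof}[Proof of Thm. \ref{thm:first}]
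Apply Lemma \ref{lem:mult} and Prop. \ref{prop:defect} to $\Kset_1=(\Kset+\ball)\cap\Sset$. The field $F_\alpha$ is continuous on $\Kset_1$ and tangent to $\Sset$. By Thm. \ref{thm:nagumo}, a local solution of \eqref{eq:cbf} starts from each point of $\Sset$ at distance less than $1$ from $\Kset$. Let $\psi$ be a maximal solution starting at $\phi(0)$, and put $e=(e_z,e_x)=\psi-\phi$. We work on the largest initial subinterval of $[0,T]$ on which $\psi$ is defined and $\|e\|<1$.

\emph{Step 1: a metric.} We construct a Lipschitz map $R:\Kset_1\to\real^{n\times m}$ such that
\begin{equation}\label{eq:R}
\nabla_xh_i(p)^\top R(p)e_z(t)=\nabla_zh_i(p)^\top e_z(t)\qquad\text{for all }t,\ p\in\Kset_1,\ i\in I_\delta(p).
\end{equation}
In case (a), the $w$-components of $\psi$ and $\phi$ solve the same locally Lipschitz equation and so coincide. Thus $R=0$ works. In case (b), let $H_z,H_x$ be the Jacobians of $h$ in $z$ and $x$, and let $D$ be diagonal with $D_{ii}=\max(h_i-\delta,0)$. By item 1 of Lemma \ref{lem:mult}, $G+D$ is positive definite on $\Kset_1$. Put $R=P^{-1}H_x^\top(G+D)^{-1}H_z$. Then $H_xR=H_z-D(G+D)^{-1}H_z$, and the rows of $D$ in $I_\delta(p)$ vanish. This gives \eqref{eq:R}.

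Define the symmetric matrix $Q(p)$ by $v^\top Qv=\|v_z\|^2+\|v_x+Rv_z\|_P^2$. It is Lipschitz and uniformly positive definite on $\Kset_1$. By \eqref{eq:R},
\begin{equation}\label{eq:Q}
e^\top Q(p)\nu_i(p)=\nabla h_i(p)^\top e\qquad\text{for }i\in I_\delta(p).
\end{equation}

\emph{Step 2: comparison.} Let $W=\frac12e^\top Q(\psi)e$. We have $\dot e=F(\psi)-F(\phi)+N(\psi)\lambda-N(\phi)\ell$. Speeds and multipliers are bounded, and $Q(\psi)-Q(\phi)=O(\|e\|)$. Using \eqref{eq:Q} at $\psi$ and at $\phi$, we obtain a.e.
\begin{equation*}
\dot W\leq C\|e\|^2+\sum_i\lambda_i\nabla h_i(\psi)^\top e-\sum_i\ell_i\nabla h_i(\phi)^\top e.
\end{equation*}
Both $\nabla h_i(\psi)^\top e$ and $\nabla h_i(\phi)^\top e$ equal $h_i(\psi)-h_i(\phi)+O(\|e\|^2)$. Also $\ell^\top h(\phi)=0$, $\lambda^\top h(\phi)\geq0$ and $\ell^\top h(\psi)\geq0$. Hence
\begin{equation*}
\dot W\leq CW+\lambda^\top h(\psi).
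\end{equation*}
Gronwall's inequality and Prop. \ref{prop:defect} give $W(t)\leq C(1+t)\exp(Ct)/\alpha^2$. This is \eqref{eq:first} on our interval, with a constant that we may take larger than $\alpha_0$.

If $\alpha>C\exp(CT)$, then $\|e\|$ stays below a number smaller than $1$. As $\psi$ is Lipschitz, it has a limit at the right end of the interval, and it can be continued from there. So the interval is all of $[0,T]$. Finally, two solutions of \eqref{eq:pds} with the same initial value lie in a common compact set and are within $O(1/\alpha)$ of the same $\psi$. Hence they coincide.
\end{proof}

\subsection{Proofs of Thm. \ref{thm:second} and Cor. \ref{cor:infinite}}\label{sec:proofsecond}
The next two lemmas are stated under the assumptions of Thm. \ref{thm:second}. Multiplying an $h_i$ by a positive constant changes neither \eqref{eq:pds} nor \eqref{eq:cbf}; it only rescales the multipliers.
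\begin{lemma}\label{lem:local}
LICQ holds. Further, let $p_0\in\Sset$ and $J=I(p_0)$. After such a rescaling, there are $\theta\in(0,1)$, $c,C>0$ and a relatively open neighborhood $U$ of $p_0$ in $\Sset$ on which $h_j\geq c$ for $j\notin J$, and on which the following hold for $i\in J$, nonempty $A\subseteq J$ and $A^c=J\setminus A$:
\begin{enumerate}
\item $G_{ii}\geq c$ and $\sum_{j\in J\setminus\{i\}}|G_{ij}|\leq\theta G_{ii}$.
\item $G_{ij}\leq C(h_i+h_j)$ for $j\in J\setminus\{i\}$.
\item $\|G_{AA}^{-1}\|\leq C$, and every entry of $G_{AA}^{-1}$ is at least $-C\|h_A\|$.
\item $\|G_{AA}^{-1}G_{AA^c}y\|_\infty\leq\theta\|y\|_\infty$ for all $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y\neq0$ be supported in $J$, and let $|y|$ be its componentwise absolute value. Non-obtuseness and MFCQ give $y^\top G(p_0)y\geq|y|^\top G(p_0)|y|>0$. This is LICQ.

By Thm. \ref{thm:stieltjes}, the vector $\omega=G_{JJ}(p_0)^{-1}(1,\dots,1)^\top$ has positive entries. At $p_0$ we have $G_{ii}\omega_i-\sum_{j\in J\setminus\{i\}}|G_{ij}|\omega_j=1$. Replacing $h_i$ by $\omega_ih_i$ for $i\in J$ replaces $G_{ij}$ by $\omega_i\omega_jG_{ij}$. Item 1 then follows by continuity.

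By LICQ, $h_J$ is part of a $C^1$ coordinate system near $p_0$. For $p\in\Sset$ near $p_0$, set the coordinates $h_i$ and $h_j$ to zero and keep the others. This gives $p'\in\Sset$ with $\|p-p'\|\leq C(h_i(p)+h_j(p))$ and $G_{ij}(p')\leq0$. As $G$ is locally Lipschitz, item 2 follows.

Let $\tilde G$ be $G_{AA}$ with its positive off-diagonal entries replaced by zero. By item 1 and Gershgorin's theorem, the eigenvalues of both symmetric matrices are at least $(1-\theta)c$. By item 2, $\|\tilde G-G_{AA}\|\leq C\|h_A\|$, so their inverses also differ by at most $C\|h_A\|$. By Thm. \ref{thm:stieltjes}, $\tilde G^{-1}$ has nonnegative entries. This proves item 3.

Finally, let $G_{AA}v=G_{AA^c}y$. Take the row in which $|v_i|$ is largest. Item 1 gives $\|v\|_\infty\leq\theta\max(\|v\|_\infty,\|y\|_\infty)$, which implies item 4.
\end{proof}

Let $\phi,\psi$ be as in Thm. \ref{thm:second}, and put $e=\psi-\phi$. Since LICQ holds, Thm. \ref{thm:first} shows that, for large $\alpha$, $\psi$ stays in $\Kset_1$ and
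\begin{equation}\label{eq:apriori}
\|e\|\leq C/\alpha\quad\text{on }[0,T].
\end{equation}
By Lemma \ref{lem:mult}, $\psi$ is unique and $\lambda$ is Lipschitz in time for each $\alpha$.
\begin{lemma}\label{lem:window}
Let $U$ be as in Lemma \ref{lem:local}. There is $C$, depending also on $U$, such that the following holds for all large $\alpha$. Suppose that $\phi$ and $\psi$ stay in $U$ on $[t_0,t_1]\subseteq[0,T]$, and put $\eta=\alpha^{-2}+\|e(t_0)\|$. Then $\int_{t_0}^{t_1}\|e\|\,dt\leq C\eta$, and the total variation of $\dot\psi$ on $[t_0,t_1]$ is at most $C\alpha^2\eta$.
\end{lemma}
\begin{proof}
For large $\alpha$ the multipliers with indices outside $J$ vanish, and we discard these indices. If $J$ is empty, both curves solve $\dot p=F(p)$, and the claim follows from Gronwall's inequality. Otherwise, with $b,G,N$ evaluated at $\psi$, define
\begin{equation*}
E(t)=\eta+\int_{t_0}^t\|e\|\,ds,\qquad\rho=G^{-1}\big(h(\psi)-h(\phi)\big).
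\end{equation*}
Then $\|\rho\|\leq C\|e\|$. We have $\dot e=N(\lambda-\ell)+O(\|e\|)$ and $\frac d{dt}(h(\psi)-h(\phi))=G(\lambda-\ell)+O(\|e\|)$. Since $\dot G$ and $\dot N$ are bounded, it follows that
\begin{equation}\label{eq:rhodot}
\dot\rho=\lambda-\ell+O(\|e\|)
\end{equation}
and that $\frac d{dt}(e-N\rho)=O(\|e\|)$. Consequently
\begin{equation}\label{eq:erho}
\|e\|\leq C\|\rho\|_1+CE.
\end{equation}
Let $M(t)$ be the least nonnegative number such that, for all $s\in[t_0,t]$ and $i\in J$,
\begin{equation*}
\rho_i(s)\geq-M(t),\qquad\text{and}\qquad\rho_i(s)\leq M(t)\ \text{ if }\lambda_i(s)=0.
\end{equation*}
Both $M$ and $E$ are finite and nondecreasing. Steps 1--3 will show that $M\leq CE$.

\emph{Step 1: indices with $\lambda_i>0$.} Let $s\in(t_0,t_1)$ be a time at which $\lambda,b,G$ are differentiable, and let $A=\{i\mid\lambda_i(s)>0\}$. Since $\lambda\geq0$, we have $\dot\lambda_{A^c}(s)=0$. Suppose $A\neq\emptyset$. Near $s$ we have $(b+G\lambda+\alpha h(\psi))_A=0$, and so $\frac d{dt}h_A(\psi)=-\alpha h_A(\psi)$. Differentiating the first identity gives
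\begin{equation*}
G_{AA}\dot\lambda_A=\alpha^2h_A(\psi)+O(1).
\end{equation*}
By the definition of $\rho$, $G_{AA}\rho_A=h_A(\psi)-h_A(\phi)-G_{AA^c}\rho_{A^c}$. Therefore
\begin{equation*}
\rho_A=\alpha^{-2}\dot\lambda_A-G_{AA}^{-1}h_A(\phi)-G_{AA}^{-1}G_{AA^c}\rho_{A^c}+O(\alpha^{-2}).
\end{equation*}
By Lemma \ref{lem:mult} and \eqref{eq:apriori}, the entries of $h_A(\psi)$ and $h_A(\phi)$ lie in $[0,C/\alpha]$. By item 3 of Lemma \ref{lem:local}, the entries of $-G_{AA}^{-1}h_A(\phi)$ are then at most $C\alpha^{-2}$. Also $\|\rho_{A^c}\|_\infty\leq M(s)$. Item 4 now gives, for a.e. $s$,
\begin{equation}\label{eq:active}
\rho_i(s)\leq\alpha^{-2}\dot\lambda_i(s)+\theta M(s)+C\alpha^{-2}\qquad\text{if }\lambda_i(s)>0.
\end{equation}

\emph{Step 2: indices with $\lambda_i=0$.} Let $\lambda_i(t)=0$. We claim that
\begin{equation}\label{eq:upper}
\rho_i(t)\leq\theta M(t)+CE(t).
\end{equation}
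By \eqref{eq:rhodot}, $\dot\rho_i\leq C\|e\|$ a.e. where $\lambda_i=0$. If $\lambda_i$ vanishes on $[t_0,t]$, then \eqref{eq:upper} follows from $|\rho_i(t_0)|\leq C\eta$. Otherwise let $\tau=\sup\{s\in[t_0,t]\mid\lambda_i(s)>0\}$. Then $\tau>t_0$, and $\lambda_i=0$ on $[\tau,t]$. Every left neighborhood of $\tau$ contains a time at which $\lambda_i>0$, and hence a set of positive measure on which $\dot\lambda_i<0$. On that set $\lambda_i>0$, because $\lambda_i$ is nonnegative. Applying \eqref{eq:active} at such times tending to $\tau$, and using continuity of $\rho_i$, we get $\rho_i(\tau)\leq\theta M(t)+C\alpha^{-2}$. Integration over $[\tau,t]$ gives \eqref{eq:upper}.

\emph{Step 3: a lower bound.} We claim that, for all $i$ and $t$,
\begin{equation}\label{eq:lowerrho}
\rho_i(t)\geq-\theta M(t)-CE(t).
\end{equation}
Where $h_i(\phi)>0$, we have $\ell_i=0$, and so $\dot\rho_i\geq-C\|e\|$ a.e. This proves \eqref{eq:lowerrho} if $h_i(\phi)$ has no zero in $[t_0,t]$. Otherwise let $\tau$ be its last zero in $[t_0,t]$. At time $\tau$ we have $(G\rho)_i=h_i(\psi)\in[0,C/\alpha]$, by \eqref{eq:apriori}. At the same time, for $j\neq i$,
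\begin{equation*}
G_{ij}\rho_j\leq|G_{ij}|M(t)+C\alpha^{-2}.
\end{equation*}
Indeed, if $\lambda_j=0$ or $\rho_j\leq0$, then $|\rho_j|\leq M(t)$. In the remaining case $0<\rho_j\leq C/\alpha$ and $h_j(\psi)\leq C/\alpha$, so item 2 of Lemma \ref{lem:local} gives $G_{ij}\leq C/\alpha$. Summing over $j\neq i$ and using item 1, we get $G_{ii}\rho_i(\tau)\geq-\theta G_{ii}M(t)-C\alpha^{-2}$. Integration over $[\tau,t]$ gives \eqref{eq:lowerrho}.

\emph{Step 4: conclusion.} By \eqref{eq:upper}, \eqref{eq:lowerrho} and monotonicity, $M\leq\theta M+CE$. Hence $M\leq CE$. Since $\dot\lambda_i=0$ a.e. where $\lambda_i=0$, this and \eqref{eq:active} yield
\begin{equation}\label{eq:sandwich}
-CE\leq\rho_i\leq\alpha^{-2}\dot\lambda_i+CE\qquad\text{a.e., for every }i\in J.
\end{equation}
Thus $|\rho_i|\leq\alpha^{-2}\dot\lambda_i+CE$, with a larger $C$. As $\lambda$ is bounded, $\int_{t_0}^t\|\rho\|_1\leq C\alpha^{-2}+C\int_{t_0}^tE$. By \eqref{eq:erho}, $E(t)\leq C\eta+C\int_{t_0}^tE$, and Gronwall's inequality gives $E\leq C\eta$.

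Now \eqref{eq:sandwich} gives $\dot\lambda_i\geq-C\alpha^2\eta$. Since $\lambda_i$ is bounded and $\alpha^2\eta\geq1$, its total variation is at most $C\alpha^2\eta$. The same bound follows for $\dot\psi=F+N\lambda$.
\end{proof}

\begin{proof}[Proof of Thm. \ref{thm:second}]
Cover $\Kset$ by finitely many sets $U$ from Lemma \ref{lem:local}. There is $r>0$ such that each set $(p+r\ball)\cap\Sset$ with $p\in\Kset$ lies in one of them. By the speed bound and \eqref{eq:apriori}, we can fix $\Delta=T/k$, with $k$ an integer independent of $\alpha$ and $\phi$, such that for large $\alpha$ both curves stay in a single $U$ on any interval of length at most $2\Delta$.

Put $a_j=\int_{(j-1)\Delta}^{j\Delta}\|e\|\,dt$. Since $e(0)=0$, Lemma \ref{lem:window} gives $a_1\leq C\alpha^{-2}$. For $j<k$, choose $t_0\in[(j-1)\Delta,j\Delta]$ with $\|e(t_0)\|\leq a_j/\Delta$, and apply the lemma on $[t_0,(j+1)\Delta]$. This gives $a_{j+1}\leq C(\alpha^{-2}+a_j/\Delta)$. By induction, $\int_0^T\|e\|\,dt\leq C\alpha^{-2}$. Since $\|\dot e_z\|\leq C\|e\|$, the first bound in \eqref{eq:second} follows.

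In each application $\alpha^2\eta\leq C$, so the total variation of $\dot\psi$ on $[0,T]$ is at most $C$. Letting $\alpha\to\infty$ and using Helly's selection theorem, we see that $\dot\phi$ agrees a.e. with a function of variation at most $C$. Hence, for $0<s<T$,
\begin{equation*}
\int_0^{T-s}\Big\|\dot e(t)-\frac{e(t+s)-e(t)}s\Big\|\,dt\leq Cs.
\end{equation*}
As $\dot e$ is bounded, $\int_0^T\|\dot e\|\,dt\leq Cs+\frac2s\int_0^T\|e\|\,dt$. Take $s=1/\alpha$.
\end{proof}

\begin{proof}[Proof of Cor. \ref{cor:infinite}]
We use Thms. \ref{thm:first} and \ref{thm:second} with $T=2$. Put $t_0=0$. Given $t_k$, let $\phi_k$ solve \eqref{eq:pds} on $[t_k,\infty)$ with $\phi_k(t_k)=\psi(t_k)$, and let $t_{k+1}$ minimize $\|\psi-\phi_k\|$ on $[t_k+1,t_k+2]$. The minimum is at most $\varepsilon$, where $\varepsilon=C/\alpha$ in general and $\varepsilon=C/\alpha^2$ in the non-obtuse case. For $t\in[t_k,t_{k+1}]$,
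\begin{equation*}
\|\phi_k(t)-\phi(t)\|\leq\sum_{j=1}^k\|\phi_j(t)-\phi_{j-1}(t)\|\leq\sum_{j=1}^k\kappa\varepsilon\exp(-\beta(t-t_j))\leq\frac{\kappa\varepsilon}{1-\exp(-\beta)}.
\end{equation*}
It remains to add the bound \eqref{eq:first} on $\psi-\phi_k$, or the bound \eqref{eq:second} on its plant component.
\end{proof}

\subsection{Proofs of Thm. \ref{thm:obtuse} and Prop. \ref{prop:lower}}
\begin{proof}[Proof of Thm. \ref{thm:obtuse}]
After relabeling, $G_{12}(p_*)>0$ at a point $p_*\in\Sset$ with $1,2\in I(p_*)$. By LICQ the active constraints are part of a coordinate system, so we may move $p_*$ slightly to arrange $I(p_*)=\{1,2\}$. Fix a closed ball $U$ around $p_*$ on which $G_{12}$, $\Gamma:=G_{11}G_{22}-G_{12}^2$ and all $h_j$ with $j>2$ are positive. On $U$ put
\begin{equation*}
k=G_{12}/\Gamma,\qquad k'=G_{11}/\Gamma,\qquad v=k'\nu_2-k\nu_1,\qquad F=\tfrac k2\nu_1-k'\nu_2 .
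\end{equation*}
Then $\nabla h_1^\top v=0$, $\nabla h_2^\top v=1$ and $k\geq k_0$ for some $k_0>0$. Extend $F$ to a Lipschitz field with $g=0$. For $\sigma\geq0$, define $Y(p,\sigma)=F+y_1\nu_1+y_2\nu_2$ by the first three columns below. The other columns follow by substitution.
\begin{equation*}
\begin{array}{c|c|c|c|c|c}
&y_1&y_2&Y&\nabla h_1^\top Y&\nabla h_2^\top Y\\\hline
\sigma\geq1&k/2&0&-v&0&-1\\
\frac12\leq\sigma\leq1&k(\sigma-\frac12)&k'(1-\sigma)&-\sigma v&0&-\sigma\\
0\leq\sigma\leq\frac12&0&\frac{k'}2+\frac{1/2-\sigma}{G_{22}}&-\frac v2+\frac{1/2-\sigma}{G_{22}}\nu_2&(\frac12-\sigma)\frac{G_{12}}{G_{22}}&-\sigma
\end{array}
\end{equation*}

\emph{Step 1: the trajectories.} For small $\tau\in(0,1)$, let $p_0$ be reached from $p_*$ by following $v$ for time $\tau$. Then $h_1(p_0)=0$ and $h_2(p_0)=\tau$. Let $T=2\tau$, $\alpha>1/\tau$ and $t_\alpha=\tau-1/\alpha$, and set
\begin{equation*}
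\sigma_\alpha(t)=\begin{cases}\alpha(\tau-t),&t\leq t_\alpha,\\\exp(-\alpha(t-t_\alpha)),&t>t_\alpha,\end{cases}\qquad\sigma_\infty(t)=\begin{cases}1,&t<\tau,\\0,&t\geq\tau.\end{cases}
\end{equation*}
Let $\dot\psi=Y(\psi,\sigma_\alpha)$ and $\dot\phi=Y(\phi,\sigma_\infty)$, both starting at $p_0$. As $Y$ is bounded, both stay in $U$ on $[0,T]$ if $\tau$ is small.

Since $\dot\sigma_\alpha=-\alpha\min(1,\sigma_\alpha)$, the last column gives $\alpha h_2(\psi)=\sigma_\alpha$. Moreover, $h_1(\psi)$ is zero while $\sigma_\alpha\geq\frac12$, and nondecreasing afterwards. So $\lambda=(y_1,y_2,0,\dots,0)$ satisfies rows 1 and 2 of \eqref{eq:kktcbf}, and it satisfies the other rows for large $\alpha$. Hence $\psi$ is the solution of \eqref{eq:cbf}. Likewise, $h_2(\phi)=\max(\tau-t,0)$, while $h_1(\phi)$ is zero up to time $\tau$ and increasing afterwards. So \eqref{eq:kktpds} holds, and $\phi$ is the solution of \eqref{eq:pds}. By Thm. \ref{thm:first} with $\Kset=U\cap\Sset$, the error $e=\psi-\phi$ satisfies $\|e\|\leq C/\alpha$. Here and below, constants do not depend on $\tau$.

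\emph{Step 2: the error.} The Lipschitz vector field $a=(G_{22}\nabla h_1-G_{12}\nabla h_2)/\Gamma$ satisfies $a^\top\nu_1=1$ and $a^\top\nu_2=0$. Write $y_1=k\chi(\sigma)$, with $\chi(\sigma)=\max(\min(\sigma,1)-\frac12,0)$. Then
\begin{equation*}
\frac d{dt}\big(a(\phi)^\top e\big)=\lambda_1-\ell_1+O(\|e\|)=k(\phi)\big(\chi(\sigma_\alpha)-\chi(\sigma_\infty)\big)+O(1/\alpha).
\end{equation*}
The difference $\chi(\sigma_\alpha)-\chi(\sigma_\infty)$ is nonpositive and vanishes outside $[t_\alpha,\tau]$. Its integral is
\begin{equation*}
\frac1\alpha\Big(\int_0^{\ln2}\big(\exp(-s)-\tfrac12\big)\,ds-\frac12\Big)=-\frac{\ln2}{2\alpha}.
\end{equation*}
Since $a(\phi)-a(p_*)=O(\tau)$, we obtain
\begin{equation*}
-a(p_*)^\top e(t)\geq\frac{\frac12k_0\ln2-C\tau}{\alpha}\qquad\text{for }t\in[\tau,2\tau].
\end{equation*}
Fix $\tau$ so small that the numerator is positive. As $e_z=0$, we may take for $u$ the normalized $x$-component of $-a(p_*)$. The final assertion follows by combining this with Thm. \ref{thm:second}.
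\end{proof}

\begin{proof}[Proof of Prop. \ref{prop:lower}]
Let $\gamma>0$ be the norm of the difference of the one-sided derivatives at $t_*$. Put $r=y-\xi$ and $s=\gamma/(4L\alpha)$. For large $\alpha$, the second difference $\xi(t_*+s)-2\xi(t_*)+\xi(t_*-s)$ has norm at least $\gamma s/2$. The second difference of $y$ has norm at most $L\alpha s^2=\gamma s/4$. Hence
\begin{equation*}
\|r(t_*+s)-2r(t_*)+r(t_*-s)\|\geq\gamma s/4.
\end{equation*}
It follows that $\int_0^T\|\dot r\|\,dt\geq\gamma s/4$, and that $\|r(t_1)\|\geq\gamma s/16$ at some $t_1\in\{t_*,t_*\pm s\}$. This proves the first and third bounds. The Lipschitz constant of $r$ is bounded independently of $\alpha$. So the component of $r$ in the direction of $r(t_1)$ stays above $\gamma s/32$ on an interval whose length is a fixed multiple of $s$. The integral of $r$ over that interval has norm at least a fixed multiple of $s^2$. It is the difference of two values of $\int_0^tr$, which proves the second bound.
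\end{proof}

\begin{thebibliography}{99}
\bibitem{nagurney} A. Nagurney and D. Zhang, \emph{Projected Dynamical Systems and Variational Inequalities with Applications}. Kluwer, 1996.
\bibitem{hbd} A. Hauswirth, S. Bolognani, and F. D\"orfler, ``Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization,'' \emph{SIAM J. Control Optim.}, vol. 59, no. 1, pp. 635--668, 2021.
\bibitem{awa} A. Hauswirth, F. D\"orfler, and A. Teel, ``Anti-windup approximations of oblique projected dynamics for feedback-based optimization,'' arXiv:2003.00478.
\bibitem{lorenzetti} P. Lorenzetti and G. Weiss, ``PI control of stable nonlinear plants using projected dynamical systems,'' \emph{Automatica}, vol. 146, 2022.
\bibitem{heemels} W. P. M. H. Heemels and A. Tanwani, ``Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers,'' arXiv:2303.09362.
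\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{European Control Conference}, 2019.
\bibitem{dch} G. Delimpaltadakis, J. Cort\'es, and W. P. M. H. Heemels, ``Continuous approximations of projected dynamical systems via control barrier functions,'' \emph{IEEE Trans. Autom. Control}, doi:10.1109/TAC.2024.3449151; arXiv:2403.00447.
\bibitem{dh} G. Delimpaltadakis and W. P. M. H. Heemels, ``On the relationship between control barrier functions and projected dynamical systems,'' arXiv:2309.04378.
\bibitem{allibhoy} A. Allibhoy and J. Cort\'es, ``Control barrier function based design of gradient flows for constrained nonlinear programming,'' arXiv:2204.01930.
\bibitem{bernicot} F. Bernicot and J. Venel, ``Convergence order of a numerical scheme for sweeping process,'' arXiv:1009.2837.
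\bibitem{pozharskiy} A. Pozharskiy, A. Nurkanovi\'c, and M. Diehl, ``First-order sweeping processes and extended projected dynamical systems: Equivalence, time-discretization and numerical optimal control,'' arXiv:2412.11320.
\bibitem{sharif} B. Sharif, M. Heertjes, H. Nijmeijer, and W. P. M. H. Heemels, ``On the equivalence of extended and oblique projected dynamics with applications to hybrid integrator-gain systems,'' in \emph{American Control Conference}, 2021.
\bibitem{rulla} J. Rulla, ``Error analysis for implicit approximations to solutions to Cauchy problems,'' \emph{SIAM J. Numer. Anal.}, vol. 33, pp. 68--87, 1996.
\bibitem{nsv} R. H. Nochetto, G. Savar\'e, and C. Verdi, ``A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations,'' \emph{Comm. Pure Appl. Math.}, vol. 53, pp. 525--589, 2000.
\bibitem{harrison} J. M. Harrison and M. I. Reiman, ``Reflected Brownian motion on an orthant,'' \emph{Ann. Probab.}, vol. 9, pp. 302--308, 1981.
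\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{aubin} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\bibitem{berman} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\end{thebibliography}
\end{document}
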